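\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\dbE}{\mathbb{E}}
\newcommand{\dbN}{\mathbb{N}}
\newcommand{\dbR}{\mathbb{R}}
\newcommand{\dbS}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

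\title{\bf A short proof of the Hautus criteria for discrete-time backward-structured stochastic systems with invertible drift matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Consider the system $x_{k+1}=Ax_k+Bu_k+Cz_k+w_kz_k$, where $A$ is invertible and the $w_k$ are independent scalar noises of mean zero and variance one.
Zuo characterized its exact null controllability and its $L^2$-stabilizability through the positive semidefinite eigenmatrices of a positive operator.
We give a short, self-contained proof of both criteria under the same hypotheses.
Necessity is the Cauchy--Schwarz inequality for the state and an adjoint process.
For sufficiency, the control is written down from a Gramian, which in the case of stabilizability is discounted and regularized.
No decomposition of the system, Riccati equation or separation theorem is needed.

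\medskip
\noindent{\bf Key words.}
Hautus test, exact null controllability, $L^2$-stabilizability, multiplicative noise, Gramian feedback.

\section{Introduction}

Let $w_0,w_1,\dots$ be independent real random variables on a complete probability space, with $\dbE w_k=0$ and $\dbE w_k^2=1$.
Write $\cF_k$ for the completion of $\sigma(w_0,\dots,w_k)$ and $\cF_{-1}$ for that of the trivial sigma-field.
Given $A,C\in\dbR^{n\times n}$ and $B\in\dbR^{n\times m}$, we study the backward-structured system
\begin{equation}\label{eq:system}
 x_{k+1}=Ax_k+Bu_k+Cz_k+w_kz_k,\quad k\in\dbN,\qquad x_0=y\in\dbR^n.
\end{equation}
A \emph{control} is a sequence $(u,z)$ in which each $(u_k,z_k)\in\dbR^m\times\dbR^n$ is $\cF_{k-1}$-measurable and square integrable.

Systems of this form go back to the work of \citet{peng1994} on exact controllability in continuous time.
Gramian and rank criteria in discrete time are due to \citet{xu2023}.
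The eigenvector test of \citet{hautus1969} has stochastic versions for observability and detectability, in which eigenmatrices replace eigenvectors \citep{zhang2004,damm2007}.
\citet{sun2026} found such tests for the controllability and stabilizability of continuous-time backward-structured systems, and \citet{syz2026a,syz2026b} developed that theory further.
For system \eqref{eq:system} with $A$ invertible, the two tests are Theorems 3.18 and 4.6 of \citet{zuo2026}.

The only proof of these two theorems known to us is Zuo's, which follows the scheme of Sun.
It separates the system into a controllable and an uncontrollable block and applies the Krein--Rutman theorem to the latter.
For stabilizability, the controllable block is treated through linear-quadratic control and a Riccati equation.
The other block is treated by Hahn--Banach separation and by the Krein--Rutman theorem on a face of the semidefinite cone.
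A Schur complement argument then joins the two feedbacks.

We prove both theorems without splitting the system.
With $A$ invertible throughout, the argument has three parts.
\begin{enumerate}[(i)]
\item An eigenmatrix that violates the test gives a lower bound for $\dbE|x_k|^2$ from a suitable initial state, valid for every control (Lemma~\ref{lem:lower}). This proves necessity in both theorems.
\item If a nonzero adjoint process is never seen by the input $u$, its mean-square growth rate is the eigenvalue of such an eigenmatrix (Lemma~\ref{lem:growth}). The controllability criterion follows (Theorem~\ref{thm:control}).
\item By the same lemma, the stabilizability test forces a discounted, regularized Gramian to become large in every direction, and this Gramian defines a stabilizing feedback (Proposition~\ref{prop:feedback}). We obtain the stabilizability criterion together with the equivalence of its open-loop and closed-loop forms (Theorem~\ref{thm:stab}).
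\end{enumerate}

Several ingredients are borrowed.
The two identities of Lemma~\ref{lem:step} are one-step forms of computations in \citet[Lemma 3.1 and Theorem 3.6]{zuo2026}, and the null control in Theorem~\ref{thm:control} is the one used there.
Lemma~\ref{lem:growth} is a form of the Perron--Frobenius theorem for cones, which we prove by the classical resolvent argument; see \citet{karlin1959} and, for growth rates of single orbits, \citet{tam1989}.
Stabilization of deterministic systems by an inverse Gramian is also classical \citep{kleinman1974,armstrong1976}, and \citet{ma2022} use modified Gramians for deterministic systems that need not be controllable.
Our contribution is the direct passage in (i) and (iii) between the Hautus condition and the behaviour of the whole system.

Section~\ref{sec:prelim} contains the definitions and the two identities.
Sections~\ref{sec:control} and~\ref{sec:stab} treat controllability and stabilizability, and Section~\ref{sec:conclusion} closes the paper.

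We write $\dbN=\{0,1,\dots\}$ and $[0,N]=\{0,\dots,N\}$.
The space $\dbS^n$ of real symmetric $n\times n$ matrices carries the inner product $\tr(MN)$ and the semidefinite order, and $\bar\dbS^n_+$ is its cone of positive semidefinite matrices.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:main}
System \eqref{eq:system} is called
\begin{enumerate}[(i)]
\item \emph{exactly null controllable} if every $y\in\dbR^n$ admits a horizon $N$ and a control with $x_{N+1}=0$ a.s., and \emph{exactly null controllable on $[0,N]$} if the given $N$ serves for all $y$;
\item \emph{$L^2$-stabilizable} if some constant feedback $u_k=Fx_k$, $z_k=Kx_k$ gives $\sum_k\dbE|x_k|^2<\infty$ for all $y$;
\item \emph{open-loop $L^2$-stabilizable} if every $y$ admits a control with $\sum_k\dbE(|x_k|^2+|u_k|^2+|z_k|^2)<\infty$.
\end{enumerate}
\end{definition}

As in \citet{zuo2026}, the following hypothesis is in force from now on.

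\begin{assumption}\label{ass:A}
$A$ is invertible.
\end{assumption}

Put $\hA=A^{-1}$, $\hB=-A^{-1}B$ and $\hC=-A^{-1}C$, so that \eqref{eq:system} reads
\begin{equation}\label{eq:hat}
 x_{k+1}=A(x_k-\hB u_k-\hC z_k)+w_kz_k.
\end{equation}
The mutually adjoint operators
\[
 \cL(P)=\hA P\hA^\top+\hC P\hC^\top,\qquad \cL^*(H)=\hA^\top H\hA+\hC^\top H\hC
\]
preserve the order of $\dbS^n$.
Since $\hA$ is invertible, $\cL^*$ maps $\bar\dbS^n_+\setminus\{0\}$ into itself.
Both Hautus tests concern the set
\[
 \Lambda=\bigl\{\lambda\in\dbR:\ \cL^*(H)=\lambda H\text{ and }\hB^\top H=0\text{ for some }H\in\bar\dbS^n_+\setminus\{0\}\bigr\},
\]
which is a finite subset of $(0,\infty)$.
Let $\lambda_*=\min\Lambda$, with $\lambda_*=\infty$ if $\Lambda$ is empty.

For $\eta\in\dbR^n$, the \emph{adjoint process} from $\eta$ is
\begin{equation}\label{eq:adjoint}
 p_0=\eta,\qquad p_{k+1}=(\hA+w_k\hC)^\top p_k.
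\end{equation}
We call $\eta$ \emph{invisible} if $\hB^\top p_k=0$ a.s.\ for every $k\in\dbN$.

If $a,b,a',b'$ are $\cF_{k-1}$-measurable and square integrable random vectors, then by independence $a+w_kb$ is square integrable and
\begin{equation}\label{eq:moment}
 \dbE\bigl[(a+w_kb)(a'+w_kb')^\top\bigr]=\dbE\bigl[a{a'}^\top+b{b'}^\top\bigr].
\end{equation}
By induction, $x_k$ and $p_k$ are $\cF_{k-1}$-measurable and square integrable, and
\begin{equation}\label{eq:cov}
 X_k:=\dbE(p_kp_k^\top)=(\cL^*)^k(\eta\eta^\top),\qquad
 \dbE(p_k^\top Dp_k)=\eta^\top\cL^k(D)\eta\quad(D\in\dbS^n).
\end{equation}

\begin{lemma}\label{lem:step}
\begin{enumerate}[(i)]
\item Every control and every adjoint process satisfy
\[
 \dbE(p_{k+1}^\top x_{k+1})=\dbE(p_k^\top x_k)-\dbE(p_k^\top\hB u_k).
\]
\item Let $P\in\dbS^n$ and $t\in\dbR$, and suppose that $x_k=(\cL(P)+t\hB\hB^\top)q$ for a random vector $q$. Then the inputs $u_k=t\hB^\top q$ and $z_k=P\hC^\top q$ give
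\[
 x_{k+1}=P(\hA+w_k\hC)^\top q.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:hat}--\eqref{eq:moment}, the left side equals $\dbE[p_k^\top(x_k-\hB u_k-\hC z_k)+p_k^\top\hC z_k]$.

(ii) Here $x_k-\hB u_k-\hC z_k=\hA P\hA^\top q$. Substitute this into \eqref{eq:hat}.
\end{proof}

\section{Exact controllability}\label{sec:control}

We first show that an element of $\Lambda$ limits what any control can do.

\begin{lemma}\label{lem:lower}
If $\lambda\in\Lambda$, there are $y\in\dbR^n$ and $c>0$ such that, for every control, the state starting from $y$ satisfies
\[
 \dbE|x_k|^2\geq c\lambda^{-k},\qquad k\in\dbN.
\]
\end{lemma}

\begin{proof}
Take $H$ as in the definition of $\Lambda$, and choose $y\neq0$ with $yy^\top\leq H$, for instance a small eigenvector for a positive eigenvalue of $H$.
Let $p$ be the adjoint process from $y$.
By \eqref{eq:cov}, $X_k\leq\lambda^kH$.
Hence $\dbE|\hB^\top p_k|^2\leq\lambda^k\tr(\hB^\top H\hB)=0$, and Lemma~\ref{lem:step}(i) gives $\dbE(p_k^\top x_k)=|y|^2$ for all $k$.
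By the Cauchy--Schwarz inequality,
\[
 |y|^4\leq\dbE|p_k|^2\,\dbE|x_k|^2\leq\lambda^k\tr(H)\,\dbE|x_k|^2.\qedhere
\]
\end{proof}

Conversely, every nonzero invisible vector produces an element of $\Lambda$.

\begin{lemma}\label{lem:growth}
If $\eta\neq0$ is invisible, there is $\lambda\in\Lambda$ with $\sum_{k\geq0}\lambda^{-k}\dbE|p_k|^2=\infty$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the spectral radius of $\cL^*$ on the invariant subspace $Z$ spanned by $X_0,X_1,\dots$.
No $X_k$ vanishes, so $\cL^*$ is not nilpotent on $Z$ and $\lambda>0$.
If $\lambda^{-k}X_k$ tended to zero, then $(\cL^*/\lambda)^k$ would tend to zero on each $X_j$, hence on $Z$.
This is impossible for an operator of spectral radius one.
As $X_k\geq0$ and $\tr X_k=\dbE|p_k|^2$, the series in the statement diverges.

For $\mu>\lambda$, the series $S_\mu=\sum_{k\geq0}\mu^{-k}X_k$ converges, and
\[
 S_\mu\geq0,\qquad \hB^\top S_\mu=0,\qquad \cL^*(S_\mu)=\mu(S_\mu-X_0).
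\]
By monotone convergence, $\tr S_\mu\to\infty$ as $\mu\downarrow\lambda$.
The matrices $S_\mu/\tr S_\mu$ are bounded, and any limit point $H$ as $\mu\downarrow\lambda$ satisfies $H\geq0$, $\tr H=1$, $\hB^\top H=0$ and $\cL^*(H)=\lambda H$.
Thus $\lambda\in\Lambda$.
\end{proof}

\begin{theorem}[{\citealp[Theorem 3.18]{zuo2026}}]\label{thm:control}
Under Assumption~\ref{ass:A}, the following are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:system} is exactly null controllable.
\item $\hB^\top H\neq0$ whenever $H\in\bar\dbS^n_+\setminus\{0\}$ and $\cL^*(H)=\lambda H$ with $\lambda\geq0$; that is, $\Lambda=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\implies$(ii).
If $\Lambda\neq\emptyset$, the initial state of Lemma~\ref{lem:lower} is never steered to zero.

(ii)$\implies$(i).
Define the Gramians $G_{-1}=0$ and $G_N=\cL(G_{N-1})+\hB\hB^\top$ for $N\in\dbN$.
Then $G_N=\sum_{k=0}^N\cL^k(\hB\hB^\top)$, so by \eqref{eq:cov}
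\begin{equation}\label{eq:gram}
 \eta^\top G_N\eta=\sum_{k=0}^N\dbE|\hB^\top p_k|^2.
\end{equation}
The subspaces $\ker G_N$ decrease, and their intersection consists of invisible vectors.
By Lemma~\ref{lem:growth} it is $\{0\}$, so $G_N>0$ for some $N$.
Given $y$, let $p$ be the adjoint process from $G_N^{-1}y$ and set
\[
 u_k=\hB^\top p_k,\qquad z_k=G_{N-k-1}\hC^\top p_k,\qquad k\in[0,N].
\]
By Lemma~\ref{lem:step}(ii) with $P=G_{N-k-1}$, $t=1$ and $q=p_k$, the relation $x_k=G_{N-k}p_k$ passes from $k$ to $k+1$.
It holds at $k=0$, so $x_{N+1}=G_{-1}p_{N+1}=0$.
\end{proof}

\begin{remark}
The same formulas recover the Gramian and rank criteria of \citet[Theorems 3.6 and 3.14]{zuo2026}.
We have just shown that $G_N>0$ implies exact null controllability on $[0,N]$.
Conversely, suppose that $G_N\eta=0$ with $\eta\neq0$, and take $y=\eta$.
Then \eqref{eq:gram} and Lemma~\ref{lem:step}(i) give $\dbE(p_{N+1}^\top x_{N+1})=|\eta|^2\neq0$ for every control, so $x_{N+1}$ cannot vanish.

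The ranges $V_N=\im G_N$ increase from $V_{-1}=\{0\}$ and satisfy $V_N=\im\hB+\hA V_{N-1}+\hC V_{N-1}$.
They are constant after the first repetition, hence from $N=n-1$ on.
So both conditions of Theorem~\ref{thm:control} are equivalent to $V_{n-1}=\dbR^n$.
Finally, if $G_N>0$, every $y$ can be steered to the endpoint $\bar x_{N+1}$ of any trajectory $\bar x$: add to $\bar x$ a trajectory from $y-\bar x_0$ to zero.
\end{remark}

\section{\texorpdfstring{$L^2$}{L2}-stabilizability}\label{sec:stab}

Without controllability, the Gramians $G_N$ are singular.
We therefore add the identity to a large multiple of $\hB\hB^\top$ and discount the sum.
The input term then makes the sum large on visible vectors, and Lemma~\ref{lem:growth} makes it large on nonzero invisible ones.

\begin{proposition}\label{prop:feedback}
Let $0<\sigma<\lambda_*$.
There are a constant feedback $u_k=Fx_k$, $z_k=Kx_k$ and a number $c>0$ such that
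\[
 \dbE|x_k|^2\leq c\,\sigma^{-k}|y|^2,\qquad k\in\dbN,\quad y\in\dbR^n.
\]
\end{proposition}

\begin{proof}
Fix $\theta\in(\sigma,\lambda_*)$ and define the increasing sequence of positive definite matrices
\[
 P_N=\sum_{k=0}^N\theta^{-k}\cL^k(I+N\hB\hB^\top),\qquad N\in\dbN.
\]
For every $\eta\neq0$, we have by \eqref{eq:cov}
\[
 \eta^\top P_N\eta=\sum_{k=0}^N\theta^{-k}\dbE|p_k|^2+N\sum_{k=0}^N\theta^{-k}\dbE|\hB^\top p_k|^2\longrightarrow\infty\qquad(N\to\infty).
\]
Indeed, if $\eta$ is invisible, the first term diverges by Lemma~\ref{lem:growth}, since $\theta<\lambda_*$.
Otherwise the second term diverges.
Thus the increasing open sets $\{\eta:(\theta-\sigma)\eta^\top P_N\eta>\theta\}$ cover the unit sphere, and by compactness one of them contains it.
For that $N$, the matrix $P=P_N$ satisfies $\theta(P-I)>\sigma P$.
Shifting the index in the sum that defines $P$ gives
\begin{equation}\label{eq:key}
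 Q:=\cL(P)+\theta N\hB\hB^\top=\theta(P-I)+\theta^{-N}\cL^{N+1}(I+N\hB\hB^\top)>\sigma P.
\end{equation}

Now take the feedback
\[
 F=\theta N\hB^\top Q^{-1},\qquad K=P\hC^\top Q^{-1},
\]
and write $q_k=Q^{-1}x_k$.
By Lemma~\ref{lem:step}(ii), $x_{k+1}=P(\hA+w_k\hC)^\top q_k$.
Hence \eqref{eq:moment} and \eqref{eq:key} yield
\[
 \dbE(x_{k+1}^\top P^{-1}x_{k+1})=\dbE(q_k^\top\cL(P)q_k)\leq\dbE(q_k^\top Qq_k)=\dbE(x_k^\top Q^{-1}x_k)\leq\sigma^{-1}\dbE(x_k^\top P^{-1}x_k).
\]
Since $P>0$, iterating this inequality proves the claim.
\end{proof}

\begin{theorem}[{\citealp[Theorem 4.6 and Lemma 2.11]{zuo2026}}]\label{thm:stab}
Under Assumption~\ref{ass:A}, the following are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:system} is $L^2$-stabilizable.
\item System \eqref{eq:system} is open-loop $L^2$-stabilizable.
\item $\hB^\top H\neq0$ whenever $H\in\bar\dbS^n_+\setminus\{0\}$ and $\cL^*(H)=\lambda H$ with $\lambda\in[0,1]$; that is, $\lambda_*>1$.
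\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\implies$(ii).
Use the control generated by the feedback.

(ii)$\implies$(iii).
If $\lambda_*\leq1$, Lemma~\ref{lem:lower} gives an initial state from which $\dbE|x_k|^2\geq c>0$ for all $k$ and all controls.

(iii)$\implies$(i).
Apply Proposition~\ref{prop:feedback} with any $\sigma\in(1,\lambda_*)$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:lower} and Proposition~\ref{prop:feedback} also identify the best decay rate.
With $1/\infty=0$, the infimum of those $\rho>0$ for which every initial state admits a control with $\dbE|x_k|^2=O(\rho^k)$ is $1/\lambda_*$.
Every larger $\rho$ is achieved by a constant feedback.
This could also be deduced from Zuo's theorem by rescaling the state.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For invertible $A$, both Hautus criteria follow from two one-step identities and from the growth rate of an invisible adjoint process.
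The system is exactly null controllable precisely when $\lambda_*=\infty$, and $L^2$-stabilizable precisely when $\lambda_*>1$.
In particular, the first property implies the second.
In each case the control is obtained from a finite sum of iterates of $\cL$ and one matrix inversion.

\end{document}
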